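# Recovering a Lévy process with one-sided jumps under an unknown time change

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real Lévy process $X$ is run with an independent clock of unknown law and observed on a grid of fixed step. In general $X$ cannot be identified from such data. We show that, among Lévy processes with non-monotone paths and jumps of one sign, the whole triplet of $X$ and the law of the clock increments are identified up to the unit of time in each of two situations. In the first, a clock increment has a univalent cumulant function, as self-decomposable laws do, and competing clocks have zero-free Laplace transforms. In the second, the observed increments have a density and the clock satisfies a serial dependence condition. Neither moments nor a Gaussian part are needed. The proof uses conformal welding, and an example shows that some condition on the clock is necessary. For processes with a Brownian part, downward jumps and non-negative mean, we also estimate the Lévy density. Under smoothness, moment, mixing, univalence and decay conditions, the estimator attains a logarithmic rate that is minimax even when the law of the clock is known.

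**MSC 2020 subject classifications:** Primary 60G51, 62M99; secondary 62G20, 30C55.

**Keywords and phrases:** Time-changed Lévy processes, identifiability, conformal welding, minimax rates.

## 1. Introduction

In the model $Y_s=X_{\mathcal T(s)}$, the Lévy process $X$ describes shocks and the independent non-decreasing process $\mathcal T$ describes the pace at which they arrive. Neither is observed. One would like to know how much of each can be learned from $Y_0,Y_\Delta,\dots,Y_{n\Delta}$.

If $\Delta\to0$ and $n\Delta\to\infty$, the Lévy measure of $X$ can be estimated (Figueroa-López, 2009). For fixed $\Delta$, the characteristic function of an increment is the composition of two unknown functions, and Belomestny (2011, Section 2.3) showed that the factors are not unique. The usual remedy is to take one of them as known. The law of the clock is known in the main results of Belomestny and Trabs (2018) and in Belomestny, Morozova and Panov (2024). The law of $X$ is known in Sauri and Veraart (2015) and Belomestny and Schoenmakers (2016). Belomestny (2011) allows both to be unknown, but needs at least two independent components of $X$. In dimension one, Belomestny and Panov (2013) estimate the Blumenthal–Getoor index of $X$. They assume an asymptotic expansion of the Laplace transform of the clock, together with either a Brownian part or a known index of the clock.

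We show that in dimension one both factors can be recovered completely if the jumps of $X$ are known to have one sign. The sign itself need not be known. This class contains the risk processes of insurance mathematics (see Klinge and Schmeck, 2026, for a time-changed version) and the log-stable model of Carr and Wu (2003). Our results are as follows.

1. Within this class, with monotone processes excluded, a single increment of $Y$ identifies the triplet of $X$ and the law of $\mathcal T(\Delta)$ up to the unit of time. This holds if the true clock has a univalent cumulant function and the competing clocks are, for instance, infinitely divisible (Theorem 3.1).
2. If the clock increments are serially dependent in a suitable sense and $Y_\Delta$ has a density, the observed sequence identifies the model against all competing clocks with stationary increments (Theorem 3.2).
3. Without a condition on the clock, identification can fail even for subordinators (Theorem 3.5).
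4. On smoothness classes with a Brownian part, downward jumps, non-negative mean and a univalent clock, ignorance of the clock does not change the logarithmic minimax rate for the Lévy density (Theorems 4.2 and 4.3).

The reason is geometric. After an exponential tilt, the characteristic exponent of $X$ traces a curve that divides the plane in two. One-sided jumps make the exponent a conformal map of a half-plane onto the right side of the curve. The transform of the clock is analytic on the left side. Two representations of the same data therefore give analytic maps on both sides, which join into an entire function. This function has to be linear.

Several ingredients are classical. The last step is the uniqueness argument of conformal welding (see Bishop, 2007), and the conformal map comes from the criterion of Noshiro (1934) and Warschawski (1935). The sums over fibres in Section 5.4 are a device from the study of curves bounding analytic varieties (Wermer, 1958; Harvey and Lawson, 1975). Complex analysis has been applied to other uniqueness problems for random walks and Lévy processes by Kwaśnicki (2020) and Döring et al. (2023). Our estimator follows the minimum distance approach of Neumann and Reiß (2009).

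Section 2 gives the assumptions and examples. Section 3 treats identification and Section 4 estimation. The proofs are in Section 5, and the examples are verified in the appendix.

## 2. Setup

We write $\mathbb H=\{\operatorname{Re}z>0\}$ and $\mathbb L=\{\operatorname{Re}z<0\}$.

### 2.1. Lévy process $X$

Let $X$ have triplet $(\mu,\sigma^2,\nu)$, so that $\mathbb E e^{iuX_t}=e^{t\psi(u)}$ with
$$\psi(u)=i\mu u-\tfrac12\sigma^2u^2+\int\big(e^{iux}-1-iux\mathbf 1_{|x|\le1}\big)\,\nu(dx).$$
We put $\Psi(\theta)=\log\mathbb E e^{\theta X_1}$ where this is defined, so that $\psi(u)=\Psi(iu)$. We assume:

**(AL)** The measure $\nu$ is concentrated on $(-\infty,0)$ or on $(0,\infty)$, and neither $X$ nor $-X$ is a subordinator.

### 2.2. Time change

Put $T_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta)$ and $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$, where $\mathcal T(0)=0$. We assume:

**(AT)** The clock is independent of $X$, the sequence $(T_k)$ is strictly stationary, and $\mathbb P(T_1>0)>0$.

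A *model* is a pair $(X,\mathcal T)$ satisfying (AL) and (AT). We extend $(T_k,Z_k)$ to $k\in\mathbb Z$ by stationarity. With $M(z)=\mathbb E e^{zT_1}$ for $z\in\overline{\mathbb L}$, the characteristic function of $Z_1$ is
$$\phi(u)=M(\psi(u)).$$
Each identification theorem uses one of the following conditions.

**(AU)** The function $M$ has no zeros in $\overline{\mathbb L}$, and $K=\log M$, with $K(0)=0$, extends to a continuous injective map from $\overline{\mathbb L}\cup\{\infty\}$ to the Riemann sphere.

**(AD)** The map $z\mapsto\mathbb E[e^{zT_0}\mid T_k,\ k\ne0]$, with values in $L^2(\mathbb P)$, is injective on $\{z\in\overline{\mathbb L}:M(z)\neq0\}$.

### 2.3. Examples

*Self-decomposable and related laws.* Condition (AU) holds if $T_1$ is self-decomposable, or infinitely divisible with a completely monotone Lévy density (Lemma A.1). This covers deterministic, gamma, inverse Gaussian, stable and tempered stable increments. It also covers lognormal ones, by Thorin (1977).

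*Integrated CIR process.* Let $\mathcal T(s)=\int_0^s v_t\,dt$, where $v$ is the stationary solution of $dv_t=(a-bv_t)dt+\zeta\sqrt{v_t}\,dW_t$ with $a,b,\zeta>0$. Then both (AU) and (AD) hold (Lemma A.2).

*Gaussian dependence.* Let $T_k=H(\xi_k)$, where $H\ge0$ and $(\xi_k)$ is a stationary standard Gaussian sequence with $\operatorname{Corr}(\xi_0,\xi_l)=r\ne0$ for some $l\neq0$. Conditioning a function of $\xi_0$ on $\xi_l$ multiplies its $j$th Hermite coefficient by $r^j$, and so is an injective operation. Hence (AD) holds whenever $H$ is strictly increasing. Every continuous law on $(0,\infty)$ is thus compatible with (AD), with arbitrarily weak dependence.

## 3. Identification of the model

Speeding up $X$ and slowing down the clock by the same factor leaves $Y$ unchanged. We call two models $(X,\mathcal T)$ and $(\tilde X,\tilde{\mathcal T})$ *equivalent* if, for some $c>0$,
$$\psi=c\tilde\psi\qquad\text{and}\qquad(\tilde T_k)_k\overset d=(cT_k)_k .$$
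A tilde always refers to the second model.

**Theorem 3.1 (one increment).** *Consider two models. Suppose that the first satisfies (AU) and that $\tilde M$ has no zeros in $\overline{\mathbb L}$, as is the case if $\tilde T_1$ is infinitely divisible. If $Z_1\overset d=\tilde Z_1$, then $\psi=c\tilde\psi$ and $\tilde T_1\overset d=cT_1$ for some $c>0$. If $(Z_k)_k\overset d=(\tilde Z_k)_k$, the models are equivalent.*

**Theorem 3.2 (dependent increments).** *Consider two models. Suppose that the first satisfies (AD) and that $Z_1$ has a density. If $(Z_k)_k\overset d=(\tilde Z_k)_k$, the models are equivalent.*

**Corollary 3.3.** *In the setting of either theorem, the law of the observations determines the Blumenthal–Getoor index of $X$, the sign of its jumps, and whether it has a Brownian part.*

**Remark 3.4.** Both parts of (AL) are needed. Brownian motion run with a stable subordinator is a symmetric stable process run with a deterministic clock. A stable subordinator run with another is again a stable subordinator. All of these clocks satisfy (AU).

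Nor can (AU) and (AD) simply be omitted. In the next result the obstruction is a pair of zeros of $K'$.

**Theorem 3.5.** *There are two models, both with $\sigma>0$, downward jumps and a compound Poisson subordinator as clock, such that $Y$ and $\tilde Y$ have the same law as processes but $\psi$ and $\tilde\psi$ are not proportional.*

## 4. Estimation of the Lévy density

### 4.1. Main idea

From now on $X$ has a Brownian part, and we fix the unit of time by $\sigma=1$. We assume that $\nu$ has a density, also denoted by $\nu$, and estimate $\bar\nu(x)=x^2\nu(x)$. For $s>0$ and $R\ge2$, let $\mathscr A=\mathscr A(s,R)$ be the class of models with the following properties.

- $X$ has no positive jumps, $\sigma=1$ and $0\le\mathbb EX_1\le R$.
- $\|\bar\nu\|_{H^s(\mathbb R)}\le R$ and $\int(1+|x|)^s\bar\nu(x)\,dx\le R$.
- $1/R\le\mathbb ET_1\le R$. On $\{\operatorname{Re}z<1/R\}$ the function $M$ is finite and zero-free, and $K=\log M$ is injective.
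- The strong mixing coefficients of $(T_k)$ satisfy $\alpha_T(j)\le Re^{-j/R}$.

The rate depends on the decay of $M$. We define subclasses of $\mathscr A$ by the following bounds on $\overline{\mathbb L}$:
$$\mathscr A_\alpha:\ |M(z)|\ge e^{-R(1+|z|)^\alpha}\quad(0<\alpha\le1),\qquad\quad\mathscr A_0:\ |M(z)|\ge(2+|z|)^{-R}.$$
For large $R$, a tempered stable clock of index $\alpha$ is admissible in $\mathscr A_\alpha$, an integrated CIR clock in $\mathscr A_{1/2}$, and a gamma clock in $\mathscr A_0$.

The data determine $\log\phi$ accurately only on a bounded interval. The following quantitative form of the welding argument shows that this suffices.

**Proposition 4.1 (stability).** *There are constants $A,C,U_0$, depending only on $s$ and $R$, such that for $U\ge U_0$ and any two models in $\mathscr A$,*
$$\sup_{|u|\le2U}|\log\phi_1(u)-\log\phi_2(u)|\le U^{-A}\quad\Longrightarrow\quad\|\bar\nu_1-\bar\nu_2\|_{L^2}\le CU^{-s}.$$

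The bound $U^{-s}$ is the order of the error made by discarding the frequencies of $\bar\nu$ above $U$.

### 4.2. The estimator and its rates

Let
$$\phi_n(u)=\frac1n\sum_{k=1}^ne^{iuZ_k},\qquad d(f,g)=\sup_{u\in\mathbb R}\frac{|f(u)-g(u)|}{\sqrt{1+u^2}}.$$
Since $C_0(\mathbb R)$ is separable, we can fix a sequence of models in $\mathscr A$ whose characteristic functions are $d$-dense among those of $\mathscr A$. Take the first one whose characteristic function $\hat\phi$ satisfies
$$d(\phi_n,\hat\phi)\le\inf_{\mathscr A}d(\phi_n,\phi)+n^{-1/2},$$
and let $\hat\nu_n$ be its function $\bar\nu$. This estimator depends on $s$ and $R$, but not on the clock or on $\alpha$. We do not address its computation.

**Theorem 4.2 (upper bound).** *Let $\alpha\in(0,1]$. There is $C=C(s,R,\alpha)$ such that for $n\ge2$*
$$\sup_{\mathscr A_\alpha}\mathbb E\|\hat\nu_n-\bar\nu\|_{L^2}^2\le C(\log n)^{-s/\alpha}.$$
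*On $\mathscr A_0$ the same risk is $O(n^{-\kappa})$ for some $\kappa=\kappa(s,R)>0$.*

**Theorem 4.3 (lower bound).** *Let $\alpha\in(0,1]$ and $R\ge\max(2,1/\alpha)$. Let $\mathscr A'_\alpha$ consist of the models in $\mathscr A_\alpha$ whose clock is the subordinator with $K(z)=1-(1-z)^\alpha$. Then*
$$\liminf_{n\to\infty}\ (\log n)^{s/\alpha}\,\inf_{\nu_n^*}\sup_{\mathscr A'_\alpha}\mathbb E\|\nu_n^*-\bar\nu\|_{L^2}^2>0,$$
*where the infimum is over all estimators.*

Thus the logarithmic rate cannot be improved even when the law of the clock is known. We make no optimality claim on $\mathscr A_0$.

## 5. Proofs

We use Carathéodory's extension theorem and Koebe's one-quarter, growth and distortion theorems (Pommerenke, 1992). For the Poisson representation of bounded harmonic functions and Carleson's embedding theorem, see Garnett (2007).

### 5.1. The curve of a one-sided process

Consider, on $\overline{\mathbb H}$, a function
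$$P(\theta)=p_0+m\theta+\tfrac12\sigma^2\theta^2+\int_{(-\infty,0)}(e^{\theta x}-1-\theta x)\,\nu_0(dx),\tag{5.1}$$
where $p_0\le0$, $m\ge0$, $\int(|x|\wedge x^2)\,\nu_0(dx)<\infty$ and $(\sigma,\nu_0)\ne(0,0)$. Put $\Gamma=P(i\mathbb R)\subset\overline{\mathbb L}$. If $m=0$ and $\nu_0=0$, we call $P$ *flat* and put $D=\emptyset$. Otherwise we put
$$D=\{x+i\operatorname{Im}P(iu):u\in\mathbb R,\ x<\operatorname{Re}P(iu)\}\subset\mathbb L.$$

**Lemma 5.1.** *The function $P$ is $C^1$ on $\overline{\mathbb H}$, tends to $\infty$ at $\infty$, and maps $\mathbb H$ conformally onto $\mathbb C\setminus(D\cup\Gamma)$. If $P$ is not flat, then $u\mapsto\operatorname{Im}P(iu)$ is an increasing bijection of $\mathbb R$, and $P:\overline{\mathbb H}\to\mathbb C\setminus D$ is a homeomorphism.*

*Proof.* The flat case is immediate. Otherwise,
$$P'(\theta)=m+\sigma^2\theta+\int|x|(1-e^{\theta x})\,\nu_0(dx)$$
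is continuous on $\overline{\mathbb H}$. Its real part is positive, except possibly on a discrete subset of $i\mathbb R$. Integrating along segments gives
$$\operatorname{Re}\frac{P(\theta)-P(\theta')}{\theta-\theta'}>0\qquad(\theta\ne\theta').$$
Hence $P$ is injective and $\operatorname{Im}P(iu)$ is strictly increasing. By Fatou's lemma,
$$\liminf_{|\theta|\to\infty}\operatorname{Re}\frac{P(\theta)-p_0}{\theta}\ge m+\int|x|\,\nu_0(dx)>0.$$
So $P$ is proper and $\operatorname{Im}P(iu)\to\pm\infty$ as $u\to\pm\infty$. Therefore $P(\mathbb H)$ is open and relatively closed in $\mathbb C\setminus\Gamma$, and is one of its two components. It contains $(p_0,\infty)$, so it is not $D$. ∎

A non-empty $D$ is a Jordan domain on the sphere, with boundary $\Gamma\cup\{\infty\}$. Mapping it onto the disc and using the Poisson representation gives the following fact.

**(P)** Suppose that a bounded harmonic function on $D$ has limits at all but countably many boundary points. Then its modulus is at most the supremum of the moduli of these limits. If the limits agree with a continuous function on $\Gamma\cup\{\infty\}$, it extends continuously with those boundary values.

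Now consider any model. The function $\Psi:\mathbb R\to(-\infty,\infty]$ is convex, lower semicontinuous, and strictly convex where finite. By (AL) it tends to $\infty$ in both directions. It therefore has a unique minimiser $\theta_0$, and $\Psi(\theta_0)\le0$. Since $\mathbb Ee^{\theta Z_1}=\mathbb Ee^{T_1\Psi(\theta)}$, the point $\theta_0$ is also the unique minimiser of $\mathbb Ee^{\theta Z_1}$. Hence *the law of $Z_1$ determines $\theta_0$*. Put
$$p(u)=\Psi(\theta_0+iu),\qquad\phi_*(u)=\mathbb Ee^{(\theta_0+iu)Z_1}=M(p(u)).\tag{5.2}$$

If $X$ has no positive jumps, then $P(\theta)=\Psi(\theta_0+\theta)$ has the form (5.1), with $\nu_0(dx)=e^{\theta_0x}\nu(dx)$ and $m=\Psi'(\theta_0+)\ge0$. This defines $\Gamma=p(\mathbb R)$ and $D$. If $X$ has positive jumps, we take the sets $\Gamma$ and $D$ of $-X$. Then $p$ traverses $\Gamma$ downwards.

Finally, $D=\emptyset$ exactly when $\nu=0$, and this happens exactly when $p$ is even. In that case $\Psi(\theta)=\frac12\sigma^2(\theta^2-2\theta_0\theta)$. So two processes without jumps and with the same $\theta_0$ have proportional exponents.

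### 5.2. The welding lemma

**Lemma 5.2.** *Let $X$ and $\tilde X$ satisfy (AL), with the same $\theta_0$ and with $\tilde\nu\ne0$. Suppose that $G:\tilde D\to\overline{\mathbb L}$ is analytic and that, for all but countably many $u$, $G(z)\to p(u)$ as $z\to\tilde p(u)$. Then $\psi=c\tilde\psi$ for some $c>0$.*

*Proof.* Changing the sign of both processes if necessary, we may assume that $\tilde X$ jumps downwards. The function $F=1/(1-G)$ is bounded and has positive real part. By (P) it extends continuously, with $F(\tilde p(u))=1/(1-p(u))$ and $F(\infty)=0$. These boundary values are symmetric under conjugation, so $F$ is real on $(-\infty,\tilde p(0))$.

Suppose that $X$ has no negative jumps. Then $\operatorname{Im}p(u)\le0$ for $u\ge0$. The maximum principle gives $\operatorname{Im}F\le0$ on $\tilde D\cap\{\operatorname{Im}z>0\}$, and hence $F'\le0$ on $(-\infty,\tilde p(0))$. This contradicts $F>0$ and $F(-\infty)=0$. Thus $X$ jumps downwards too.

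Define $g=G$ on $\tilde D$ and $g=P\circ\tilde P^{-1}$ on $\mathbb C\setminus\tilde D$. This function is continuous on $\mathbb C$ and analytic off the locally rectifiable curve $\tilde\Gamma$. By Painlevé's removability theorem it is entire.

Values in $\mathbb H$ are taken only outside $\tilde D$, where $g$ is injective and proper. The preimage of the disc $\{|w-2|<1\}$ is therefore bounded, and $g$ is a polynomial by the Casorati–Weierstrass theorem. Each point of that disc has exactly one preimage, so $g(z)=cz+d$.

Thus $\Psi=c\tilde\Psi+d$ on $\{\operatorname{Re}\theta\ge\theta_0\}$, and by analytic continuation on $\overline{\mathbb H}$. Taking $\theta=0$ gives $d=0$, and letting $\theta\to+\infty$ gives $c>0$. ∎

Once $\psi=c\tilde\psi$, the assertions about the clocks follow. Indeed,
$$\mathbb E\exp\Big(i\sum_ku_kZ_k\Big)=\mathbb E\exp\Big(\sum_k\psi(u_k)T_k\Big),\tag{5.3}$$
and $\psi(\mathbb R)$ has an accumulation point in $\mathbb L$. The identity theorem, applied to one variable at a time, determines the joint Laplace transform of any finite set of the $T_k$ from the law of the corresponding $Z_k$.

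### 5.3. Proof of Theorem 3.1

Both models have the same $\theta_0$ and $\phi_*$. Taking continuous logarithms in (5.2), which are real at $u=0$, we get
$$K(p(u))=\tilde K(\tilde p(u)),\qquad u\in\mathbb R.\tag{5.4}$$
If $\tilde\nu=0$, the right side is even. Then $p$ is even by (AU), so $\nu=0$ and the exponents are proportional.

Let $\tilde\nu\ne0$. The set
$$J=\{1/(1-K(z)):z\in\overline{\mathbb L}\cup\{\infty\}\}\subset\mathbb C$$
is homeomorphic to a closed disc. Its complement is connected, so $J$ is polynomially convex by Runge's theorem. The function $f=1/(1-\tilde K)$ is bounded and analytic on $\tilde D$. By (5.4) its values on $\tilde\Gamma$ lie in $J$. By (P), $|Q\circ f|\le\max_J|Q|$ on $\tilde D$ for every polynomial $Q$. Hence $f(\tilde D)\subset J$.

Since $f$ is an open map, $f(\tilde D)$ lies in the interior of $J$, which is the image of $\mathbb L$. So $G=K^{-1}\circ\tilde K$ is analytic from $\tilde D$ to $\mathbb L$. By (5.4) and the continuity of $K^{-1}$, it has the boundary values required in Lemma 5.2. ∎

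### 5.4. Proof of Theorem 3.2

**1.** *An embedding.* For each finitely supported rational sequence $v=(v_k)_{k\ne0}$, put
$$f_v(z)=\mathbb E\exp\Big(zT_0+\sum_{k\ne0}\psi(v_k)T_k\Big),\qquad z\in\overline{\mathbb L}.$$
Let $f=(f_v)_v$, and note that $f_0=M$. Since $f_v(p(u))=\mathbb E\exp\big((\theta_0+iu)Z_0+i\sum v_kZ_k\big)$, we have
$$f(p(u))=\tilde f(\tilde p(u)),\qquad u\in\mathbb R.\tag{5.5}$$
If $f(z)=f(z')$, then continuity in $v$ and the argument following (5.3) give $\mathbb E[e^{zT_0}-e^{z'T_0}\mid T_k,k\ne0]=0$. By (AD), $f$ is injective on $\{M\ne0\}$.

By the Riemann–Lebesgue lemma, $\phi_*(u)\to0$ as $|u|\to\infty$. By (P), $M(z)\to0$ as $z\to\infty$ in $D\cup\Gamma$, and likewise for the second model. The set of $u$ with $\operatorname{Re}p(u)=0$ or $\operatorname{Re}\tilde p(u)=0$ is closed and discrete. Let $E$ be its image under $\phi_*$, together with $0$. Then $E$ is compact and countable, so $\mathbb C\setminus E$ is connected. The preimage under $M$, within $D\cup\Gamma$, of a compact subset of $\mathbb C\setminus E$ is a compact subset of $\mathbb L$.

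**2.** *Sums over fibres.* Let $\epsilon=-1$ if $X$ has positive jumps and $\epsilon=1$ otherwise. For a monomial $Q$ in finitely many coordinates, define the finite sum
$$S_Q(\omega)=\epsilon\sum_{z\in D:\,M(z)=\omega}Q(f(z)),\qquad\omega\notin E.$$
It is locally integrable by the area formula. For $\chi\in C_c^\infty(\mathbb C\setminus E)$, Green's formula and the area formula give
$$\int_{\mathbb R}Q(f(p(u)))\,\chi(\phi_*(u))\,\phi_*'(u)\,du=2i\epsilon\int_DQ(f)\,(\bar\partial\chi)(M)\,|M'|^2\,dA=2i\int_{\mathbb C}S_Q\,\bar\partial\chi\,dA.$$
This also holds if $D=\emptyset$, because the first integrand is then odd.

By (5.5) the left side is the same for both models. By Weyl's lemma, $S_Q-\tilde S_Q$ agrees almost everywhere with an analytic function on $\mathbb C\setminus E$. It vanishes for $|\omega|>1$. Hence $S_Q=\tilde S_Q$ almost everywhere, simultaneously for all $Q$.

The choice $Q=1$ shows that either $\nu=\tilde\nu=0$, and we are done, or both processes have jumps of the same sign. In the latter case, since polynomials interpolate on finite sets,
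$$f\big(D\cap M^{-1}(\omega)\big)=\tilde f\big(\tilde D\cap\tilde M^{-1}(\omega)\big)\quad\text{for almost every }\omega.$$
As $\tilde M$ is an open map, $\tilde f(w)\in f(D)$ for a dense set of $w\in\tilde D$.

**3.** *The map $G$.* Let $W=\{w\in\tilde D\cup\tilde\Gamma:\tilde M(w)\ne0\}$. For $t>0$ the set $\{z\in D\cup\Gamma:|M(z)|\ge t\}$ is compact, and $f$ is continuous and injective on it. Consequently, each $w\in W$ has a unique $G(w)\in D\cup\Gamma$ with $f(G(w))=\tilde f(w)$, and $G$ is continuous on $W$. By (5.5), $G(\tilde p(u))=p(u)$ whenever $\phi_*(u)\ne0$. This excludes only countably many $u$, since $p$ is injective and $M$ has countably many zeros on $\Gamma$.

Let $w\in\tilde D$ be such that $\tilde M(w)$ is neither in $E$ nor a critical value of $M$ on $\mathbb L$. Near $w$ we have $G=M^{-1}\circ\tilde M$ for a local inverse of $M$. So $G$ is analytic on $\tilde D$ outside a relatively closed countable set. Such a set is removable for the bounded function $1/(1-G)$. The extension has positive real part by the minimum principle, so $G$ extends analytically to $\tilde D$. Lemma 5.2 now applies. ∎

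### 5.5. Proof of Theorem 3.5

**1.** *The clocks.* Take $\Delta=1$. For small real $\varepsilon$ let
$$q_\varepsilon(w)=3w-6w^2+8w^3+\varepsilon w(1-w),\qquad K_\varepsilon(z)=q_\varepsilon\Big(\frac1{1-z}\Big)-5.$$
Then $K_\varepsilon$ is the cumulant function of the compound Poisson subordinator with the positive Lévy density $(3+\varepsilon-(6+\varepsilon)t+4t^2)e^{-t}$.

Under $w=1/(1-z)$, the zeros $(1\pm i)/4$ of $q_0'$ correspond to $z=-1\pm2i$. These points lie in $D_0=\{x+iy:x<-y^2/8\}$, which is the domain $D$ of $P(\theta)=\theta^2/2+2\theta$. Choose small conjugate closed discs $B_\pm\subset D_0$ centred at them. Let $O$ be the Riemann sphere without the interiors of these discs.

**2.** *A change of variable.* The equation $q_\varepsilon(w+\varepsilon\eta)=q_0(w)$, divided by $\varepsilon q_0'(w)$, reads
$$\eta=-\frac{w(1-w)}{q_0'(w)}+\varepsilon\,\Phi(\varepsilon,\eta,w).$$
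Here $\Phi$ is a polynomial in $(\varepsilon,\eta)$. Its coefficients and the first term are analytic near the compact set corresponding to $O$, including at $w=\infty$. For small $\varepsilon$, the contraction principle gives a unique solution $\eta_\varepsilon(w)$ close to the first term. It is analytic, uniformly bounded and symmetric under conjugation, and it vanishes at $w=0$ and $w=1$. Put
$$g(z)=1-\frac1{w+\varepsilon\eta_\varepsilon(w)}=1+\frac{z-1}{1+\varepsilon\eta_\varepsilon(w)/w}.$$
Then $K_\varepsilon\circ g=K_0$, $g(0)=0$ and $g(1)=1$. For $\varepsilon\ne0$ the function $g$ is not linear, since it would then be the identity. Moreover,
$$g(z)=c_\varepsilon z+d_\varepsilon+h_\varepsilon(z),\qquad h_\varepsilon(z)=\frac1{2\pi i}\oint_{\partial B_+\cup\partial B_-}\frac{h_\varepsilon(\xi)}{z-\xi}\,d\xi\quad(z\notin B_\pm),$$
where $c_\varepsilon\to1$ and $h_\varepsilon\to0$ uniformly on $O$ as $\varepsilon\to0$.

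**3.** *The Lévy processes.* Let
$$\Psi(\theta)=\tfrac12\theta^2+2\theta+\lambda\int_0^\infty(e^{-\theta x}-1)(1+x)^{-3}dx.$$
The functions $c+\int_0^\infty e^{-\theta x}k(x)\,dx$ on $\overline{\mathbb H}$, with norm $|c|+8\sup_x(1+x)^3|k(x)|$, form a Banach algebra $\mathfrak B$.

For $\xi\in B_\pm$, both roots of $\theta^2/2+2\theta-\xi$ lie in $\mathbb L$ by Lemma 5.1. So the reciprocals of these polynomials form a bounded subset of $\mathfrak B$. By a Neumann series, for a small fixed $\lambda>0$ the set $\Psi(\overline{\mathbb H})$ avoids $B_\pm$, and the functions $1/(\Psi-\xi)$, $\xi\in B_\pm$, are bounded in $\mathfrak B$ too.

It follows that $h_\varepsilon\circ\Psi\to0$ in $\mathfrak B$. Since $g(\Psi(0))=0$,
$$\tilde\Psi(\theta):=g(\Psi(\theta))=c_\varepsilon\big(\tfrac12\theta^2+2\theta\big)+\int_0^\infty(e^{-\theta x}-1)\big[c_\varepsilon\lambda(1+x)^{-3}+k_\varepsilon(x)\big]dx,$$
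where $k_\varepsilon$ is real and $\sup_x(1+x)^3|k_\varepsilon(x)|\to0$. For small $\varepsilon\ne0$ the bracket is positive. Thus $\tilde\Psi$ belongs to a Lévy process with a Brownian part and downward jumps. It is not proportional to $\Psi$, yet $K_\varepsilon\circ\tilde\Psi=K_0\circ\Psi$. The two subordinated Lévy processes therefore have the same law. ∎

### 5.6. Proof of Proposition 4.1

Constants depend only on $s$ and $R$, and $U$ is large. Put
$$\tau=\min(s,1),\qquad A=s+11+(4s+2)/\tau,\qquad\varepsilon=U^{8-A}.$$
We have $\Psi_j''(\theta)=1+\int e^{\theta x}\bar\nu_j(x)\,dx$. The Cauchy–Schwarz inequality and the bound $|e^{\theta x}-1|\le\min(|\theta x|,2)$ for $x<0$ give, on $\overline{\mathbb H}$,
$$|\Psi_j''|\le C,\qquad|\Psi_j'(\theta)-\theta|\le C(1+|\theta|^{1/2}),\qquad|\Psi_j(\theta)-\theta^2/2|\le C(1+|\theta|^{3/2}).\tag{5.6}$$
Since the mean is non-negative, Lemma 5.1 applies directly to $P=\Psi_1$. In this proof, $\Gamma$ and $D$ refer to this $P$. Let $\delta=\Psi_2-\Psi_1$.

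**1.** *Comparison of the clocks.* Let $\Pi=\{\operatorname{Re}z<1/R\}$, and define
$$G=K_2^{-1}\circ K_1\quad\text{on}\quad\Omega=\{z\in\Pi:K_1(z)\in K_2(\Pi)\}.$$
The components of $\Omega$ are simply connected, because $K_1(\Omega)$ is the intersection of two simply connected domains.

The distortion theorem, transferred from the disc to $\Pi$, gives $|K_j'(z)|\ge c(1+|z|)^{-4}$ on $\overline{\mathbb L}$. Apply the one-quarter theorem to $K_2$ on a disc of radius $C\varepsilon$ about $\Psi_2(iu)$. With the hypothesis, this shows for $|u|\le2U$ that $\Psi_1(iu)\in\Omega$ and
$$G(\Psi_1(iu))=\Psi_2(iu)+r(iu),\qquad|r(iu)|\le C\varepsilon.\tag{5.7}$$

Let $z_0=-U^2/2$ and $d_j=|K_j'(z_0)|\ge cU^{-8}$. The growth theorem on the disc $|z-z_0|<U^2/2$, together with (5.6), gives
$$|\log\phi_j(U)-K_j(z_0)|\le Cd_jU^{3/2},\qquad cd_jU^2\le|\log\phi_j(U/\sqrt2)-\log\phi_j(U)|\le Cd_jU^2.$$
By the hypothesis, $d_1\le Cd_2$ and $|K_1(z_0)-K_2(z_0)|\le Cd_2U^{3/2}$. Hence, for a small constant $c_0$, we have $|K_1(z)-K_2(z_0)|<d_2U^2/8$ whenever $|z-z_0|\le c_0U^2$. The one-quarter theorem now gives
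$$z\in\Omega\quad\text{and}\quad|G(z)|\le U^2\qquad\text{for }|z-z_0|\le c_0U^2.\tag{5.8}$$

**2.** *Bounds at frequency $U$.* Let $\Sigma$ be the half-circle $|\theta|=U$ in $\overline{\mathbb H}$, oriented from $-iU$ to $iU$. Let $\Lambda=\Sigma\cup\{iu:U/2\le|u|\le2U\}$.

By the Paley–Wiener theorem, $(1+\theta)^s\delta''(\theta)$ has norm at most $C$ in the Hardy space $H^2(\mathbb H)$. Arc length on $\Sigma$ is a Carleson measure with an absolute constant. So $\int_\Lambda|\delta''|^2|d\theta|\le CU^{-2s}$, and therefore $\int_\Lambda|\delta''||d\theta|\le CU^{1/2-s}$. Put $a=\delta'(U)$ and $b=\delta(U)-aU=O(U^{3/2})$. Integrating twice along $\Lambda$ gives
$$|\delta(\theta)-a\theta-b|\le CU^{3/2-s},\qquad\theta\in\Lambda.\tag{5.9}$$

Put $B=|a|U+U^{3/2-s}$ and $H(z)=G(z)-z-b$. By (5.7),
$$H\circ\Psi_1=\delta-b+r\quad\text{on }[-2iU,2iU].\tag{5.10}$$
Let $I$ be the vertical segment from $\Psi_1(iU)$ to $\Psi_1(-iU)$, and let $x_0$ be its abscissa. We claim that
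$$|H|\le CB\quad\text{on }I.\tag{5.11}$$

By (5.6), $\operatorname{Re}\Psi_1(iu)$ is strictly decreasing on $[U/2,2U]$. For a small constant $c_1$, the compact set
$$S=\{x+iy:\ x=\operatorname{Re}\Psi_1(iu),\ |y|\le\operatorname{Im}\Psi_1(iu),\ |u-U|\le c_1U\}$$
lies in the disc of (5.8), and $|y|\le CU^{3/2}$ on $S$. On its upper and lower sides, $|H|\le CB$ by (5.9) and (5.10). On its two vertical ends, $|H|\le CU^2$.

The factor $\exp(-(z-x_0)^2/U^3)$ has modulus at most $C$ on $S$, at most $Ce^{-cU}$ on the ends, and at least $1$ on $I$. The maximum principle for its product with $H$ proves (5.11).

**3.** *The coefficient $a$.* Let $\ell$ be the closed path consisting of $\Psi_1([-iU,iU])$ followed by $I$. It lies in $\Omega$ by (5.7) and (5.8). It also lies in $D\cup\Gamma$, since $x_0\le\operatorname{Re}\Psi_1(iu)$ for $|u|\le U$.

Apply Cauchy's theorem to $H$ on $\ell$, and to $(\delta-b)\Psi_1'$ on the half-disc. By (5.10),
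$$\int_\Sigma(\delta-b)\Psi_1'\,d\theta+\int_IH\,dz=-\int_{-iU}^{iU}r\,\Psi_1'\,d\theta=O(\varepsilon U^2).$$
By (5.6) and (5.9), the first integral equals $a\big(-\tfrac23iU^3+O(U^{5/2})\big)+O(U^{7/2-s})$. By (5.11), the second is $O(BU^{3/2})$. Therefore $|a|U\le CU^{3/2-s}+CBU^{-1/2}$, which gives
$$B\le CU^{3/2-s}.\tag{5.12}$$

**4.** *Approximate welding.* For $|z|\le U^2/4$ define
$$h(z)=\frac1{2\pi i}\int_\Sigma\frac{(\delta-b)\Psi_1'}{\Psi_1-z}\,d\theta+\frac1{2\pi i}\int_I\frac{H(\xi)}{\xi-z}\,d\xi.$$
The denominators have modulus at least $U^2/5$. So $h$ is analytic and $|h|\le CB$.

Let $\theta\in\mathbb H$ with $|\theta|\le U/2$, and put $z=\Psi_1(\theta)$. Then $|z|\le U^2/6$. The path $\ell$ has winding number zero about $z$, because $\Psi_1(\mathbb H)$ is connected, unbounded and disjoint from $\ell$. Hence $\oint_\ell H(\xi)(\xi-z)^{-1}d\xi=0$. Also, $\theta$ is the only zero of $\Psi_1-z$ in $\overline{\mathbb H}$, and it is simple. The residue theorem on the half-disc and (5.10) give
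$$\delta(\theta)=b+h(\Psi_1(\theta))+e(\theta),\qquad e(\theta)=\frac1{2\pi i}\int_{-iU}^{iU}\frac{r(w)\Psi_1'(w)}{\Psi_1(w)-\Psi_1(\theta)}\,dw.$$

Cauchy's estimates, (5.6) and (5.12) yield
$$|(h\circ\Psi_1)''(\theta)|\le CBU^{-2}\le CU^{-s-1/2}.$$
Since $\operatorname{Re}\Psi_1'(w)\ge\operatorname{Re}w$ on $\overline{\mathbb H}$, we have $|\Psi_1(w)-\Psi_1(\theta)|\ge(\operatorname{Re}\theta)^2/2$ for $w\in i\mathbb R$. Thus $|e(\theta)|\le C\varepsilon U^2(\operatorname{Re}\theta)^{-2}$, and Cauchy's estimate gives $|e''(\theta)|\le C\varepsilon U^2(\operatorname{Re}\theta)^{-4}$.

Take $\theta=\eta+iu$ with $\eta=U^{-(s+1/2)/\tau}$ and $|u|\le U/4$. By the choice of $A$, $|e''(\theta)|\le CU^{-s-1}$. The moment condition gives $|\delta''(\theta)-\delta''(iu)|\le2R\eta^\tau$. Altogether,
$$|\delta''(iu)|\le CU^{-s-1/2},\qquad|u|\le U/4.$$
The function $\delta''(iu)$ is the Fourier transform of $\bar\nu_2-\bar\nu_1$. Plancherel's theorem, with the $H^s$ bound for $|u|>U/4$, completes the proof. ∎

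### 5.7. Proof of Theorem 4.2

The growth theorem gives $M(1/(2R))\le C$. The moment conditions on $X$ give $\mathbb E|X_t|^{2+\tau}\le C(1+t)^{2+\tau}$. Hence $\mathbb E|Z_1|^{2+\tau}\le C$.

The mixing coefficients of $(Z_k)$ are bounded by those of $(T_k)$ (Belomestny and Panov, 2013, Lemma D.1). Davydov's covariance inequality therefore gives, uniformly in $u$,
$$\mathbb E|\phi_n(u)-\phi(u)|^2+\mathbb E|\phi_n'(u)-\phi'(u)|^2\le C/n.$$
Applying $\sup|f|^2\le\int(|f|^2+|f'|^2)$ to $f=(\phi_n-\phi)/\sqrt{1+u^2}$, we get $\mathbb E\,d(\phi_n,\phi)^2\le C/n$. Also $d(\hat\phi,\phi)\le2d(\phi_n,\phi)+n^{-1/2}$. So, with probability at least $1-Cn^{-1/2}$,
$$|\hat\phi(u)-\phi(u)|\le9Un^{-1/4}\qquad(|u|\le2U,\ U\ge1).$$

On $\mathscr A_\alpha$ take $U=(q\log n)^{1/(2\alpha)}$, and on $\mathscr A_0$ take $U=n^q$. If $q$ is small and $n$ is large, then $|\phi|\ge n^{-1/8}$ on $[-2U,2U]$ by (5.6), and $9Un^{-1/8}\le U^{-A}/2$. On the event above, the continuous logarithms of $\hat\phi$ and $\phi$ then differ by at most $U^{-A}$ on this interval. The loss never exceeds a constant, so Proposition 4.1 gives
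$$\mathbb E\|\hat\nu_n-\bar\nu\|_{L^2}^2\le CU^{-2s}+Cn^{-1/2}.\qquad∎$$

### 5.8. Proof of Theorem 4.3

**1.** *The two models.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. For large $V$ and small fixed $\kappa>0$, put $g_V(y)=e^{-y^2/2}\chi(y/V^\alpha)$. For $j=0,1$ let
$$\nu_j(x)=\kappa V^{-s-2\alpha}g_V(x+V^\alpha)(1+j\cos Vx),\qquad\psi_j(u)=iu-\frac{u^2}2+\int(e^{iux}-1)\nu_j(x)\,dx.$$
Then
$$\bar\nu_j(x)=\kappa V^{-s}w_V(x+V^\alpha)(1+j\cos Vx),\qquad w_V(y)=(1-y/V^\alpha)^2g_V(y).$$
The functions $w_V$ are bounded in $L^1$ and in every Sobolev norm, and converge in $L^2$ to $e^{-y^2/2}$. Hence
$$\|\bar\nu_j\|_{H^s}\le C\kappa,\qquad\int(1+|x|)^s\bar\nu_j\le C\kappa V^{(\alpha-1)s},\qquad\|\bar\nu_1-\bar\nu_0\|_{L^2}\ge c\kappa V^{-s}.$$
The jumps are negative and the means lie in $[0,1]$. With the prescribed clock, both models belong to $\mathscr A'_\alpha$.

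**2.** *Their distance.* At frequencies of modulus at least $V/2$, the Fourier transform of $g_V$ is bounded by $Ce^{-V^{2\alpha}/32}$. Since $|M'|\le\alpha\le1$ on $\overline{\mathbb L}$,
$$|\phi_1(u)-\phi_0(u)|\le|\psi_1(u)-\psi_0(u)|\le Ce^{-V^{2\alpha}/32},\qquad|u|\le V/2.$$
For all $u$ we have $|\phi_j(u)|\le M(-u^2/2)\le\exp(1-(u^2/2)^\alpha)$. So $Z_1$ has densities $f_j$ with $\|f_1-f_0\|_{L^2}\le Ce^{-cV^{2\alpha}}$. Their second moments are bounded, whence
$$\|f_1-f_0\|_{L^1}\le\inf_{N>0}\big(\sqrt{2N}\,\|f_1-f_0\|_{L^2}+CN^{-2}\big)\le Ce^{-c'V^{2\alpha}}.$$

Take $V=(2\log n/c')^{1/(2\alpha)}$. The increments are independent, so the total variation distance between the laws of the two samples is $O(1/n)$. The two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the maximal risk of any estimator is at least $cV^{-2s}$. ∎

## Appendix A: Verification of the examples

The first case of the next lemma rests on the argument of Thale (1956) for Stieltjes transforms.

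**Lemma A.1.** *Let $T_1\not\equiv0$ be infinitely divisible with a completely monotone Lévy density, or self-decomposable. Then (AU) holds. In the first case, if $\mathbb Ee^{\rho T_1}<\infty$ for some $\rho>0$, then $K$ is injective on $\{\operatorname{Re}z<\rho\}$.*

*Proof.* Deterministic $T_1$ is trivial, so we exclude it. In the first case, with $d\ge0$ and $\varrho\ne0$,
$$K(z)=dz+\int_{(0,\infty)}\frac z{t-z}\,\varrho(dt),\qquad\frac{K(z)-K(w)}{z-w}=d+\int\frac{t\,\varrho(dt)}{(t-z)(t-w)}.\tag{A.1}$$
The sign of $\operatorname{Im}K(z)$ is that of $\operatorname{Im}z$. By symmetry it suffices to consider $\operatorname{Im}z,\operatorname{Im}w\ge0$. The last integrand is positive if both points are real, and has positive imaginary part otherwise. So $K$ is injective on $\overline{\mathbb L}$. The exponential moment forces $\varrho((0,\rho))=0$, and the same argument then works on $\{\operatorname{Re}z<\rho\}$.

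Now let $z\to\infty$. If $d>0$, then $K(z)/z\to d$. If $\varrho$ is infinite, then $\operatorname{Re}K(z)\to-\infty$ by Fatou's lemma. Otherwise $K(z)\to-\varrho((0,\infty))$, and $\operatorname{Re}K$ exceeds this value at every finite point. This proves (AU).

In the second case,
$$K(z)=dz+\int_0^\infty(e^{zt}-1)\frac{k(t)}t\,dt$$
with $k\not\equiv0$ non-increasing. Group the integrals over half-periods of the sine. This gives $\operatorname{Im}K(z)>0$ for $z\in\overline{\mathbb L}$ with $\operatorname{Im}z>0$, and $\operatorname{Im}K'(z)>0$ if also $\operatorname{Re}z<0$. Integration along segments then separates any two points of the closed upper quadrant that are not on the same axis.

On the real axis $K$ is strictly increasing. On the imaginary axis,
$$-\operatorname{Re}K(iy)=\int_0^\infty(1-\cos t)\frac{k(t/y)}t\,dt$$
is strictly increasing in $y>0$. Finally, $T_1$ has a density (Sato, 1999, Theorem 27.13). So $M(z)\to0$ and $K(z)\to\infty$ as $z\to\infty$. ∎

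**Lemma A.2.** *The stationary integrated CIR clock satisfies (AU) and (AD). Its increment has a completely monotone Lévy density and an exponential moment, and $|K(z)|\le C(1+|z|)^{1/2}$ on $\overline{\mathbb L}$.*

*Proof.* The affine formula reads $\mathbb E[e^{zT_1}\mid v_0=y]=\exp(aA(z)+yB(z))$, where $A$ and $B$ do not depend on $a$. The stationary law is gamma with shape $2a/\zeta^2$ and rate $2b/\zeta^2$, so $K$ is proportional to $a$.

For $a=\zeta^2/4$, the process $v$ is the square of a Gaussian Ornstein–Uhlenbeck process. Its Karhunen–Loève expansions, under the stationary law and given the starting point, yield
$$K(z)=-\frac{2a}{\zeta^2}\sum_j\log(1-2\lambda_jz),\qquad B(z)=\sum_j\frac{c_j^2z}{1-2\lambda_j'z},$$
where $0<\lambda_j=O(j^{-2})$ and $\lambda_j'\ge0$. The first formula and Lemma A.1 give all assertions except (AD). The second shows that $B$ has the form (A.1), and so is injective on $\overline{\mathbb L}$.

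Suppose that $z$ and $z'$ give the same conditional expectation in (AD). Then $\mathbb E[(e^{zT_0}-e^{z'T_0})e^{wT_1}]=0$ for all $w\le0$. By the Markov property and the reversibility of $v$,
$$\mathbb E\Big[\big(e^{aA(z)+v_0B(z)}-e^{aA(z')+v_0B(z')}\big)e^{v_0B(w)}\Big]=0.$$
Since $B(w)$ ranges over an interval, the expression in parentheses vanishes almost surely. As $v_0$ has a density, $B(z)=B(z')$, and hence $z=z'$. ∎
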